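# Translation Measurements Can Make Spectral Initialization Inconsistent in Pose-Graph SLAM

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the spectral initialization of Doherty, Rosen and Leonard can converge to the wrong orientations as measurements accumulate, under the noise model for which it was designed. Fix a connected pose graph in dimension 2 or 3, with the same precisions on all edges, and measure each edge $N\to\infty$ times. Maximum likelihood and rotation-only spectral initialization are always consistent. We prove three results about the spectral estimator that also uses translations.

First, if the network has two independent loops, and two consecutive odometry-only poses on a loop, then at small rotational noise the estimator is inconsistent for almost every trajectory. Second, at every noise level there is an explicit three-dimensional graph on which no continuous descent path leads from the estimate to a global minimizer. Third, we determine the worst-case bias to leading order, in terms of a ratio $\omega$ of degree imbalance to spectral gap. It is $\omega/2+O(\omega^3)$ for small $\omega$, and it jumps to its largest possible value as $\omega$ crosses 1. Consequently the published error bound is tight up to a constant for *typical* noise, on suitable simple graphs where the maximum likelihood error tends to zero. A diagonal correction restores consistency.

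## 1 Introduction

Pose-graph simultaneous localization and mapping (SLAM) is usually solved by local optimization, which needs a good starting point. Doherty, Rosen and Leonard [1] obtain one by rounding the lowest eigenvectors of a data matrix $\tilde Q$. For $n$ poses in dimension $d$, they prove that their estimate $R^{(0)}$ satisfies
$$
d_{\mathcal S}(\underline R,R^{(0)})\le 4\sqrt{2dn}\,\frac{\|\tilde Q-\underline Q\|_2}{\lambda_{d+1}(\underline Q)}, \tag{1}
$$
where $\underline R$ is the ground truth and $\underline Q$ the noiseless data matrix. They prove a bound of the same order for the maximum likelihood estimator (MLE).

In their experiments the spectral estimate is about as accurate as the MLE, and including translations in $\tilde Q$ improves it. The bound (1) exceeds the observed error by up to three orders of magnitude. They ask whether the structure of the data matrices allows a better bound, particularly in its dependence on $n$.

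We show that in general it does not, even for noise sampled from their model. The obstruction is a bias that survives averaging. Noise adds to the data matrix a diagonal term that depends on the degree of each pose. Without translations, this term only rescales the blocks of the eigenvectors, and rounding undoes the rescaling. The translational cost treats different spatial directions differently, and so it turns the rescaling into a rotation. This happens even if the translation measurements are exact.

Section 2 discusses related work and Section 3 sets up the problem. Section 4 computes the large-sample limit. Section 5 states our results on how often the bias occurs, how it affects local search, and how large it can be. The appendices contain their proofs.

## 2 Related work

Spectral methods for synchronizing rotations alone are well understood on complete and Erdős–Rényi graphs. Ling [3] gives near-optimal bounds, and Zhang [4] proves exact minimax optimality. Zhang also uses the fact that rounding removes positive blockwise scale factors. McRae and Boumal [5] review the error bounds available on general graphs.

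The data matrix with translations comes from SE-Sync [2]. Since [1], Ding et al. [6] have given conditions for a unique local minimizer near the truth in planar problems. Zhao, Zhu and So [7] analyze a different spectral initializer, based on dual quaternions. Guzel, McRae and Zhang [8] prove related guarantees for power networks. These works give sufficient conditions for success. We know of no earlier proof that the estimator of [1] is inconsistent, or that (1) is tight under its generative model.

Several of our ideas have precedents. The bias of eigenvector fits is familiar in geometric vision [9, 10, 11], and our diagonal correction is an instance of the adjustment used there. The point specific to pose graphs is whether this bias survives rounding. Winding around a cycle is a known source of spurious minima [12, 13]; we show that the initializer itself creates the winding. Lemma 3 is in the spirit of the realization of arbitrary quadratic energies by elastic structures [14].

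## 3 Preliminaries and formulation

### 3.1 Notation

Throughout, $d\in\{2,3\}$ and eigenvalues are listed in increasing order. A matrix $Y\in\mathbb R^{d\times dn}$ has $d\times d$ blocks $Y_i$. Each of its rows is a *field* $y=(y_i)\in(\mathbb R^d)^n$. We write $A[y]$ for the quadratic form of $A$, $\langle\cdot\rangle$ for the average over blocks, and $J=(I,\dots,I)$. The *bottom eigenspace* is the span of the eigenvectors of the $d$ smallest eigenvalues.

The rounding $\Pi$ sends each block to a nearest element of $\mathrm{SO}(d)$. It is unique and continuous at any block that has positive determinant, or rank $d-1$, or distinct singular values. We measure error by
$$
\operatorname{err}(R)=\frac{d_{\mathcal S}(\underline R,R)}{\sqrt{dn}},\qquad
d_{\mathcal S}(\underline R,R)=\min_{G\in \mathrm{SO}(d)}\|\underline R-GR\|_F .
$$
Averaging over $G$ shows that $\operatorname{err}(R)\le\sqrt2$ for every $R\in\mathrm{SO}(d)^n$.

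### 3.2 Problem formulation

A *network* is a weakly connected directed multigraph without self-loops, with $n\ge2$ poses, $m$ arcs and Laplacian $L$. An *instance* adds true poses $(p_i,\underline R_i)$ and precisions $\kappa,\tau>0$. Each arc $e=(i,j)$ is measured $N$ times, independently, according to the model of [1]:
$$
\tilde R_e=\underline R_i^{\mathsf T}\underline R_jR^\epsilon,\quad R^\epsilon\sim\operatorname{Langevin}(I,\kappa),\qquad
\tilde t_e\sim\mathcal N\big(\underline R_i^{\mathsf T}(p_j-p_i),\tau^{-1}I\big).
$$
The Langevin density is proportional to $\exp(\kappa\operatorname{tr}R^\epsilon)$. The data matrix $\tilde Q_N$, which is that of [1] divided by $N$, is defined by
$$
f_N(Y)=\operatorname{tr}(\tilde Q_NY^{\mathsf T}Y)=\min_{t}\frac1N\sum\Big(\kappa\|Y_j-Y_i\tilde R_e\|_F^2+\tau\|t_j-t_i-Y_i\tilde t_e\|^2\Big),
$$
where the sum runs over all measurements. The MLE $R^*$ minimizes $f_N$ over $\mathrm{SO}(d)^n$. The spectral estimate is $R^{(0)}=\Pi(Y)$, where $Y$ minimizes $f_N$ subject to $YY^{\mathsf T}=nI$. The *rotation-only* estimate omits the translation terms.

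The minimizer $Y$ may be multiplied on the left by any element of $\mathrm O(d)$, but $\Pi$ commutes only with $\mathrm{SO}(d)$. The proof of (1) uses an *aligned* minimizer, meaning that $Y\underline R^{\mathsf T}$ is symmetric positive semidefinite. We do the same unless we write "for either orientation", in which case $Y$ may be any minimizer.

We use the following results [1, Lemma 2 and Theorems 4–5]. Let $Q\succeq0$ have the row space of $\underline R$ as its kernel, let $Q'$ be symmetric, and put $\eta=\|Q'-Q\|_2/\lambda_{d+1}(Q)$. Then the estimates computed from $Q'$ satisfy
$$
\|Y-\underline R\|_F\le2\sqrt{2dn}\,\eta,\qquad \operatorname{err}(R^{(0)})\le4\sqrt2\,\eta,\qquad \operatorname{err}(R^*)\le 8\eta. \tag{2}
$$
The proofs use no other property of $Q$ or $Q'$.

Since the noise is isotropic, the substitution $Y_i\mapsto Y_i\underline R_i^{\mathsf T}$ lets us assume from now on that $\underline R=J$.

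## 4 The spectral relaxation in the large-sample limit

By conjugation invariance, $\mathbb E R^\epsilon=aI$. Here $0<a<1$, and $a\to1$ as $\kappa\to\infty$. Put
$$
k=a\kappa,\qquad b=\kappa-k,\qquad c=1+2b,\qquad v_i=b\deg i+\deg^{\rm out}i .
$$
Thus $c/k\to0$ as $\kappa\to\infty$. Let $V=\operatorname{Diag}(v)\otimes I$, and define
$$
Q^\tau[y]=\tau\min_{u\in\mathbb R^n}\sum_{(i,j)}\big(u_j-u_i-y_i\cdot(p_j-p_i)\big)^2,\qquad
Q_\circ=kL\otimes I+Q^\tau,\qquad H=Q_\circ+V .
$$
The matrix $Q_\circ$ is positive semidefinite, and its kernel consists of the constant fields.

**Proposition 1.** *On every instance, $\tilde Q_N\to H$ almost surely, and*
$$
\lim_{N\to\infty}\frac{\|\tilde Q_N-\underline Q\|_2}{\lambda_{d+1}(\underline Q)}\le\frac{\max_i v_i}{\lambda_{d+1}(Q_\circ)}. \tag{3}
$$
*The error tends to zero almost surely for the MLE, for the rotation-only estimate, and for the corrected spectral estimate computed from $\tilde Q_N-V$.*

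*Proof.* For a single row, the two terms of one measurement have expectations
$$
k|y_j-y_i|^2+b(|y_i|^2+|y_j|^2)\quad\text{and}\quad \tau\big(u_j-u_i-y_i\cdot(p_j-p_i)\big)^2+|y_i|^2 .
$$
The $u$-block of the quadratic form is the fixed matrix $\tau L$, so eliminating $u$ is continuous. The law of large numbers gives $\tilde Q_N\to H$. The symmetric matrix $H-\underline Q=V-bL\otimes I$ has nonnegative entries and row sums $v_i$. Also $\underline Q\succeq Q_\circ$. This proves (3).

Subtracting $V$ changes $f_N$ on $\mathrm{SO}(d)^n$ by a constant. So (2), with $Q=Q_\circ$ and $Q'=\tilde Q_N-V$, covers both the MLE and the corrected estimate.

The rotation-only matrix tends to $(kL+b\operatorname{Diag}(\deg))\otimes I$. By the Perron–Frobenius theorem, its aligned minimizer has blocks $\phi_iI$ with $\phi_i>0$. These round to $I$. ∎

The correction $V$ depends only on the network and on $\kappa$. A constant $v$ does not affect the eigenvectors, so we define the *imbalance* of an instance as
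$$
\omega=\frac{\max_i v_i-\min_i v_i}{\lambda_{d+1}(Q_\circ)} .
$$

## 5 Main results

Our first result shows that inconsistency is generic on ordinary SLAM networks.

**Theorem 1 (Generic inconsistency).** *Suppose that $m>n$. Suppose also that some cycle of the underlying undirected graph contains arcs $0\to1\to2\to3$, where poses 1 and 2 have no other arcs. Then there is $\kappa_0$, depending only on the network, with the following property. For all $\kappa\ge\kappa_0$, all $\tau>0$ and Lebesgue-almost all positions $p$, the error $\operatorname{err}(R^{(0)})$ converges almost surely to a positive constant.*

The condition $m>n$ cannot be dropped, because $v$ is constant on a directed cycle.

Local refinement can remove a small bias. The next example shows that the bias can also defeat refinement.

**Definition (Convoy).** Let $d=3$, and for $j\in\mathbb Z_\ell$ put
$$
\theta_j=2\pi j/\ell,\qquad \nu_j=(\cos\theta_j,\sin\theta_j,0),\qquad \xi_j=(-\sin\theta_j,\cos\theta_j,0).
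$$
The *convoy* has $n=2\ell$ poses $A_j,B_j$ and arcs $A_j\to A_{j+1}$, $A_j\to B_j$, $B_j\to A_j$. Its positions satisfy
$$
p_{A_{j+1}}-p_{A_j}=\tfrac{2\pi}{\ell}(\xi_j+\cos\theta_j\,e_3),\qquad p_{B_j}=p_{A_j}+\xi_j .
$$
One robot drives once around a circuit on a slope. A second stays one unit ahead, and the two observe each other at every step.

**Theorem 2 (Trapping).** *Let $\kappa,\tau>0$ be arbitrary, and let $\ell$ be even with*
$$
\ell\ge\max\Big\{9\big(1+\tfrac{4k}{c}\big)\sqrt{1+\tfrac{4k}{\tau}},\ \ 60+\tfrac{15\tau}{k}\Big\}. \tag{4}
$$
*On the convoy, the following hold almost surely.*

*(a) For either orientation, $\liminf_N\operatorname{err}(R^{(0)})^2\ge4/3$.*

*(b) For either orientation and all large $N$, every continuous path in $\mathrm{SO}(3)^n$ from $R^{(0)}$ to a global minimizer contains a point where $f_N\ge f_N(R^{(0)})+3k$.*

*(c) For all large $N$, the gradient flow of $f_N$ started at the rotation-only or the corrected estimate converges to a global minimizer.*

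The value $4/3$ corresponds to an error of $90^\circ$ at every pose.

Our third result describes the worst-case bias.

**Theorem 3 (Worst-case bias).** *The following limits hold almost surely.*

*(a) On every instance with $\omega<1$,*
$$
\limsup_N\operatorname{err}(R^{(0)})^2\le\tfrac14\omega^2+\tfrac32\omega^4<\tfrac74 .
$$

*(b) For every $\eta\in(0,1]$ there is an instance with $\omega<\eta$ and $\liminf_N\operatorname{err}(R^{(0)})>\eta/2$.*

*(c) For every $\eta>1$ and $\varepsilon>0$ there is an instance with $\omega<\eta$ and $\liminf_N\operatorname{err}(R^{(0)})>\sqrt2-\varepsilon$.*

*Parts (b) and (c) hold for either orientation, with $\kappa$ and $\tau$ as large as desired. Their instances also satisfy $\lim_N\|\tilde Q_N-\underline Q\|_2/\lambda_{d+1}(\underline Q)<\eta$.*

Thus the leading constant $1/2$ is exact. At $\omega=1$, the worst-case squared error jumps from at most $7/4$ to the maximum value $2$.

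The counterexamples do not depend on repeated edges.

**Corollary 1 (One measurement per edge).** *Each instance in Theorems 2(a), 3(b) and 3(c) gives a sequence of random simple pose graphs, with $n\to\infty$, the same $\kappa,\tau$, and one measurement per edge. On this sequence the same limiting bounds on $\operatorname{err}(R^{(0)})$ hold in probability, as do the bounds of Theorem 3 on $\|\tilde Q-\underline Q\|_2/\lambda_{d+1}(\underline Q)$. The errors of the three estimators in Proposition 1 tend to zero in probability.*

This limits any improvement of (1), even one that is only required to hold with a fixed positive probability under the generative model. The factor $\sqrt n$ and the linear dependence on the noise ratio are both necessary. The constant $4\sqrt2$ cannot be reduced below $\sqrt2$. The same is true of bounds on $d_{\mathcal S}(R^{(0)},R^*)$, since the MLE is consistent on these graphs.

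**Remark (Exact translations).** Suppose the translations are measured without noise and keep the weight $\tau$. Then $v_i=b\deg i$, and Theorems 1–3 hold with $c=2b$, by the same proofs.

## 6 Conclusion

Adding correctly modeled translation measurements can turn a consistent spectral initializer into an inconsistent one, and can place it in the wrong basin. Subtracting the known diagonal $V$ removes both effects in the large-sample limit.

These results do not conflict with the experiments of [1]. On a fixed network, $\omega\to0$ as $\kappa\to\infty$, so the bias in Theorem 1 can be very small. Theorem 2 concerns continuous descent, and a method taking long steps may cross the barrier. We have not determined the exact worst-case bias for $0<\omega\le1$, or whether trapping occurs at small $\omega$.

## Appendix A Proof of Theorem 1

Let $H_0=kL+\operatorname{Diag}(v)$, so that $H=H_0\otimes I+Q^\tau$. Let $\mu_0$ be the lowest eigenvalue of $H_0$, with positive eigenvector $\phi$ normalized by $\langle\phi^2\rangle=1$.

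**Choice of $\kappa_0$.** We have $0\le v_i/c\le\deg i$ and $\langle v\rangle/c=m/n$. As $\kappa\to\infty$ we have $k/c\to\infty$, so $\phi$ tends to the all-ones vector and $\mu_0/c\to m/n>1$. Moreover $\lambda_{d+1}(Q_\circ)\ge k\lambda_2(L)$ for all $p$ and $\tau$. By Weyl's inequality and (2), we may choose $\kappa_0$ so that, for $\kappa\geq\kappa_0$ and all $p,\tau$:

- $\mu_0>c$;
- $\lambda_d(H)<\lambda_{d+1}(H)$;
- the aligned minimizer $X$ for $H$ satisfies $\|X_i-I\|_2<1$ for all $i$.

In particular $\operatorname{err}(R^{(0)})\to\operatorname{err}(\Pi(X))$. If $P$ is the projector onto the bottom eigenspace, then $X=\sqrt n\,(JPJ^{\mathsf T})^{-1/2}JP$. Hence $X$ is real-analytic in $p\in\mathbb R^{dn}$.

**Zero error forces symmetric blocks.** If $\operatorname{err}(\Pi(X))=0$, then $X_i=GS_i$ with a common rotation $G$ and $S_i\succ0$. Alignment makes $G\sum S_i$ symmetric positive definite, so $G=I$ and every $X_i$ is symmetric.

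The skew parts of the $X_i$ are analytic in $p$. Their common zero set is therefore null unless they all vanish identically. Suppose that they do.

**A first-order obstruction.** Replace $p$ by $\sqrt s\,p$, so that $H$ becomes $H_0\otimes I+sQ^\tau$. Write $XH=\Lambda X$ with $\Lambda$ symmetric. At $s=0$ we have $X_i=\phi_iI$ and $\Lambda=\mu_0I$. Differentiating there gives
$$
X(0)Q^\tau=\dot\Lambda X(0)-\dot X\big((H_0-\mu_0)\otimes I\big).
$$
Every block on the right is symmetric.

Let $M$ be the orthogonal projector of $\mathbb R^m$ onto the space of circulations. Minimizing over $u$ in $Q^\tau$ applies $M$ to the vector of arc values $y_i\cdot(p_j-p_i)$. So block $i$ on the left is
$$
\tau\sum_{e=(i,j)}r_e(p_j-p_i)^{\mathsf T},\qquad r_e=\sum_{e'=(i',j')}M_{ee'}\,\phi_{i'}(p_{j'}-p_{i'})\in\mathbb R^d .
$$
A circulation takes a single value on the three arcs $0\to1\to2\to3$. Hence $r_e$ has a common value $r$ on them. Likewise $M_{ee'}$ has a common value $\sigma$ when $e,e'$ are among these arcs, and $\sigma>0$ because they lie on a cycle.

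Symmetry of blocks 1 and 2 makes $r$ parallel to both $p_2-p_1$ and $p_3-p_2$. Thus $r=0$ for generic $p$, and by linearity for all $p$. The coefficients of $p_1$ and $p_2$ in $r$ are $\sigma(\phi_0-\phi_1)$ and $\sigma(\phi_1-\phi_2)$, so $\phi_0=\phi_1=\phi_2$. But the eigenvalue equation at pose 1 reads
$$
k(2\phi_1-\phi_0-\phi_2)+c\phi_1=\mu_0\phi_1 .
$$
This gives $\mu_0=c$, a contradiction. ∎

## Appendix B Proof of Theorem 2

### B.1 The bottom eigenspace

On the convoy, $v_{A_j}=2c$ and $v_{B_j}=c$. The cycles of the network share no arcs, so
$$
Q^\tau[y]=\frac\tau2\sum_j\big((y_{A_j}-y_{B_j})\cdot\xi_j\big)^2+\frac\tau\ell\Big(\sum_jy_{A_j}\cdot(p_{A_{j+1}}-p_{A_j})\Big)^2. \tag{5}
$$
Put $\epsilon_q=2-2\cos(2\pi q/\ell)$. At Fourier frequency $q$, the scalar matrix $H_0=kL+\operatorname{Diag}(v)$ acts as
$$
h_q=\begin{pmatrix}2k+2c+k\epsilon_q&-2k\\-2k&2k+c\end{pmatrix}.
$$
Let $\mu_q$ be its lower eigenvalue, with positive unit eigenvector $(\phi^q_A,\phi^q_B)$. Then $\mu_q<2k+c$, the upper eigenvalue exceeds $2k+c$, and $\mu_q$ increases strictly with $\epsilon_q$.

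**Lemma 1.** *Under (4), $\lambda_3(H)=\mu_1<\lambda_4(H)$. The bottom eigenspace is spanned by the three fields whose values at $T_j$, for $T\in\{A,B\}$, are*
$$
\phi^1_T\,\nu_j,\qquad \sqrt2\,\phi^1_T\sin\theta_j\,e_3,\qquad \phi^0_T\,e_3 .
$$

*Proof.* Let $H'$ be $H$ without the last term of (5). It preserves vertical fields and horizontal fields. On vertical fields it equals $H_0$. There its eigenvalues at most $\mu_1$ are $\mu_0$, which is simple, and $\mu_1$, with the sine and cosine modes.

For horizontal fields, put $x=\mu_1-c$. Then
$$
2k>x\ge\frac{\det(h_0-cI)}{\operatorname{tr}(h_0-cI)}=\frac{2kc}{4k+c}.
$$
The coupling between $A_j$ and $B_j$ is $w=2k$ in direction $\nu_j$, and $w=2k+\tau/2$ in direction $\xi_j$. In $H'-\mu_1$, the corresponding coordinate at $B_j$ has diagonal entry $w-x>0$. Eliminating it leaves the coefficient $c-2x-x^2/(w-x)$ at $A_j$, in addition to the ring Laplacian.

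For $w=2k$ this coefficient is $-k\epsilon_1$, since $\det(h_1-\mu_1I)=0$. For $w=2k+\tau/2$ it is larger by
$$
\delta=\frac{x^2\tau/2}{(2k-x)(2k+\tau/2-x)}\ge\frac{2kc^2\tau}{(4k+c)^2(4k+\tau)}\ge\frac{162k}{\ell^2}>4k\epsilon_1 .
$$
Identify the horizontal plane with $\mathbb C$ and write $y_{A_j}=\sum_qz_qe^{\mathrm iq\theta_j}$. Then $y_{A_j}\cdot\xi_j=\operatorname{Im}(y_{A_j}e^{-\mathrm i\theta_j})$, and the reduced form is $\ell$ times
$$
k\sum_q(\epsilon_q-\epsilon_1)|z_q|^2+\frac\delta4\sum_q|z_{1+q}-\bar z_{1-q}|^2 .
$$
The only negative term is $-k\epsilon_1|z_0|^2$. The total coefficients of $|z_2|^2$ and $|z_2-\bar z_0|^2$ are $k\epsilon_1(3-\epsilon_1)$ and $\delta/2$, and both exceed $2k\epsilon_1$. Since $|z_0|^2\le2|z_2|^2+2|z_2-\bar z_0|^2$, the form is nonnegative.

If the form vanishes, then $z_q=0$ for $q\ne\pm1$. Further, $z_{-1}=\bar z_3=0$ and $z_1$ is real. So on horizontal fields the lowest eigenvalue of $H'$ is $\mu_1$. It is simple, with eigenvector $\phi^1_T\nu_j$.

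The last term of (5) has rank one. It vanishes on the three stated fields, so they remain eigenvectors of $H$. On their orthogonal complement $H'\succeq\mu_1$, with equality only on the vertical cosine mode. The rank-one term is positive on that mode, and hence $\lambda_4(H)>\mu_1$. ∎

### B.2 Rounding

The three fields are orthogonal and have equal norms. Up to a global rotation and a positive scale, the limiting blocks are therefore
$$
X_{T_j}=\phi^1_T\,e_1\nu_j^{\mathsf T}+\big(\pm\sqrt2\,\phi^1_T\sin\theta_j\,e_2+\phi^0_T\,e_3\big)e_3^{\mathsf T},
$$
where the sign records the orientation. These blocks have rank two, so rounding is continuous at them. With $\operatorname{Rot}_i$ denoting rotation about $e_i$, it gives
$$
\hat R_{T_j}=\operatorname{Rot}_1(-\psi_T(\theta_j))\operatorname{Rot}_3(-\theta_j),\qquad
\psi_T(\theta)=\pm\arctan(\sqrt2\rho_T\sin\theta),\qquad \rho_T=\phi^1_T/\phi^0_T. \tag{6}
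$$
The rows of this rotation are $\nu$, $\cos\psi\,\xi+\sin\psi\,e_3$ and $-\sin\psi\,\xi+\cos\psi\,e_3$. Under $j\mapsto j+\ell/2$, the first two change sign. So $\langle\hat R\rangle$ has at most one nonzero row, of length at most 1. It follows that
$$
\operatorname{err}(\hat R)^2=2-\tfrac23\max_{G\in\mathrm{SO}(3)}\operatorname{tr}(G\langle\hat R\rangle)\ge\tfrac43 ,
$$
which proves (a).

### B.3 The barrier

Let $F(R)=\operatorname{tr}(Q_\circ R^{\mathsf T}R)$. On $\mathrm{SO}(3)^n$, the functions $f_N-3\sum_iv_i$ converge to $F$ in $C^2$. We first bound $F(\hat R)$.

The eigenvalue equations of $h_q$ give
$$
\log(\phi^q_A/\phi^q_B)=-\operatorname{arsinh}\frac{c+k\epsilon_q}{4k}.
$$
Hence $\rho_A\le1$ and $0\le\log(\rho_B/\rho_A)\le\epsilon_1/4$. The derivative of $\arctan(\rho t)$ with respect to $\log\rho$ has modulus at most $1/2$. Therefore $|\psi_A-\psi_B|\le\epsilon_1/8\le5/\ell^2$. The cost $F(\hat R)$ has three parts.

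- The curve (6) for $T=A$ has squared Frobenius speed $2(1+\psi_A'^2)\le6$. The rotation terms on the ring contribute at most $24\pi^2k/\ell$.
- The last term of (5) contributes at most $\tau\sum_j|p_{A_{j+1}}-p_{A_j}|^2=6\pi^2\tau/\ell$.
- The arcs between $A_j$ and $B_j$ contribute at most $25(4k+\tau/2)/\ell^3$ in total.

By (4), $F(\hat R)\le60(4k+\tau)/\ell\le4k$.

Let $\Omega$ be the open set of configurations in which no consecutive rotations $R_{A_j},R_{A_{j+1}}$ differ by the angle $\pi$. Outside $\Omega$ we have $F\ge8k$. Inside $\Omega$, joining consecutive rotations by shortest geodesics gives a loop whose class in $\pi_1(\mathrm{SO}(3))=\mathbb Z/2$ is locally constant.

Scaling $\psi_A$ to zero keeps $\hat R$ in $\Omega$, by the speed bound, and ends at one full turn about $e_3$. So $\hat R$ has nontrivial class, and for large $N$ so does $R^{(0)}$. Global minimizers converge to constant configurations, which have trivial class. Any path between them must leave $\Omega$, and this raises $f_N$ by at least $4k-o(1)$. This proves (b).

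Finally, modulo global rotation, $F$ has a unique zero, and its Hessian there is positive definite. For large $N$, a fixed neighborhood of this zero contains exactly one critical point of $f_N$, namely the global minimizer. The sublevel set of any consistent initializer eventually lies in that neighborhood. With Proposition 1, this proves (c). ∎

## Appendix C Proof of Theorem 3

### C.1 The upper bound

Shift and scale $H$ so that $\lambda_{d+1}(Q_\circ)=1$ and $0\le v_i\le\omega<1$. Write $\omega=\sin2\vartheta$ with $0\le\vartheta<\pi/4$, and put $s=\sin\vartheta$.

For $0\le t\le1$ we have $\lambda_d(Q_\circ+tV)\le\omega<1\le\lambda_{d+1}(Q_\circ+tV)$. So the bottom eigenspace moves continuously with $t$. Let $\theta$ be its largest principal angle with the constant fields. The Davis–Kahan $\sin2\Theta$ theorem [15] bounds $\sin2\theta$ by twice the norm of the perturbation divided by the spectral gap. For the perturbation $t(V-\frac\omega2I)$, it gives $\sin2\theta\le\omega$. By continuity, $\theta\le\vartheta$.

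Let $y$ be an eigenvector of $H$ in the bottom eigenspace, with eigenvalue $\mu$. We use the norm $\|y\|^2=\langle|y|^2\rangle$ and take $\|y\|=1$. Write $y=\langle y\rangle+y^\perp$, so that $\|y^\perp\|\le s$ and $|\langle y\rangle|\ge\cos\vartheta$. We draw two estimates from $Q_\circ y=(\mu-v)y$.

First, let $q=\langle y\cdot Q_\circ y\rangle=\mu-\langle v|y|^2\rangle$. Then $\|y^\perp\|^2\le q\le s\|Q_\circ y\|$. The variance of $v$ under the weights $|y_i|^2/n$ is at most $\omega^2/4$, so $\|Q_\circ y\|^2\le\omega^2/4+q^2$. It follows that
$$
\|Q_\circ y\|\le\frac{\omega}{2\cos\vartheta}=s .
$$
Second, $Q_\circ y$ has mean zero, so $(\langle v\rangle-\mu)\langle y\rangle=\langle(\langle v\rangle-v)y^\perp\rangle$. Testing $H$ on constant fields shows that $\mu\le\langle v\rangle$. Hence
$$
0\le\langle v\rangle-\mu\le\frac{\omega s}{2\cos\vartheta}=s^2 .
$$

We now use the invariance of rounding under positive scaling. Put $t_i=1+(v_i-\langle v\rangle)/2>0$. Then
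$$
ty=\gamma y-\tfrac12Q_\circ y,\qquad \gamma=1-\tfrac12(\langle v\rangle-\mu)\in[1-s^2/2,\,1].
$$
This field has mean $\gamma\langle y\rangle$. Its mean-zero part has squared norm
$$
\gamma^2\|y^\perp\|^2-\gamma q+\tfrac14\|Q_\circ y\|^2\le s^2/4 .
$$

Let $X$ be the aligned minimizer for $H$ and let $C=\langle X\rangle$, so that $\cos\vartheta\,I\preceq C\preceq I$. Apply the preceding estimate to an orthonormal eigenbasis of the row space of $X$. This gives $\langle tX\rangle=\Gamma C$, with $\Gamma$ symmetric and $(1-s^2/2)I\preceq\Gamma\preceq I$, and
$$
\langle\|tX-I\|_F^2\rangle\le\tfrac d4s^2+\|\Gamma C-I\|_F^2\le d\big(\tfrac14s^2+1.21s^4\big).
$$
The last step uses $\|\Gamma C-I\|_2\le1-\cos\vartheta+s^2/2\le1.1s^2$.

Every limit point $R$ of $R^{(0)}$ has blocks that are nearest rotations to $t_iX_i$. By the triangle inequality, $\|R_i-I\|_F\le2\|t_iX_i-I\|_F$. Thus $\operatorname{err}(R)^2\le s^2+5s^4$. Since $s^2=\omega^2/4+s^4$ and $s^2\le\omega^2/2$, part (a) follows. ∎

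### C.2 Prescribing the bottom eigenspace

**Lemma 2.** *Let $X$ have $K$ blocks, let $w\in\mathbb R^K$, and put $W=\operatorname{Diag}(w)\otimes I$. Suppose that $\mu<\langle w\rangle$ and*
$$
\langle(w-\mu)X\rangle=0,\qquad \langle(1+w-\mu)XX^{\mathsf T}\rangle\prec\langle X\rangle\langle X\rangle^{\mathsf T}, \tag{7}
$$
*where products inside averages are blockwise. Then there is $T\succeq0$ with the following properties. Its kernel consists of the constant fields, and $\lambda_{d+1}(T)>1$. The lowest eigenvalue of $T+W$ has multiplicity $d$, and its eigenspace is the row space of $X$.*

*Proof.* Let $Z=X(\mu I-W)$. By (7),
$$
K^{-1}XZ^{\mathsf T}\succ\langle XX^{\mathsf T}\rangle-\langle X\rangle\langle X\rangle^{\mathsf T}\succeq0. \tag{8}
$$
Let $U$ be the span of the rows of $X$ and $J$, and let $P^\perp$ be the projector onto $U^\perp$. Define
$$
T=Z^{\mathsf T}(XZ^{\mathsf T})^{-1}Z+\zeta P^\perp .
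$$
Then $JT=0$ and $X(T+W)=\mu X$.

By (8), $T-I$ is positive definite on the mean-zero fields in $U$. For $y=\alpha^{\mathsf T}X+\beta^{\mathsf T}J$ we have $(T+W-\mu I)[y]=K(\langle w\rangle-\mu)|\beta|^2$. So $T+W-\mu I$ is positive definite on the fields in $U$ orthogonal to the rows of $X$. For large $\zeta$, taking Schur complements shows that both forms stay positive definite when $U^\perp$ is added to their domains. ∎

### C.3 Realization by a pose graph

**Lemma 3.** *Let $K\ge3$ and $w_g>0$ for $g\in\mathbb Z_K$. Let $T\succeq0$ vanish on the constant fields, and assume $\lambda_d(T+W)<\lambda_{d+1}(T+W)$. Then there are instances, indexed by $\kappa\to\infty$ and with $\tau\to\infty$, on a fixed set of poses split into $K$ equal groups, such that:*

1. *$v_i/\kappa^2\to w_g$ on group $g$, and $k\min_i\deg i/\kappa^2\to\infty$;*
2. *the lowest $dK$ eigenvalues of $Q_\circ/\kappa^2$ and $H/\kappa^2$ converge to those of $T$ and $T+W$, respectively;*
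3. *the bottom eigenspace of $H$ converges to that of $T+W$, extended to be constant on each group.*

*Proof.* **Construction.** Let $r=dK$. Using the columns of $T^{1/2}$, write
$$
T[y]=\sum_{l\in\mathbb Z_r}\Big(\sum_gy_g\cdot z_{g,l}\Big)^2,\qquad\text{where }\sum_gz_{g,l}=0 .
$$
Group $g$ consists of poses $A_{g,l}$ and $B_{g,l}$ for $l\in\mathbb Z_r$.

For each $l$, place the poses $A_{g,l}$ on a fixed closed polygon with sides $p_{A_{g+1,l}}-p_{A_{g,l}}=z_{g,l}$. Include each *polygon arc* $A_{g,l}\to A_{g+1,l}$ once. Include each of the *tie arcs* $A_{g,l}\to B_{g,l}\to A_{g,l+1}$ with multiplicity $m_g=\lceil\kappa^2w_g/c\rceil$. Place every $B_{g,l}$ at $he_1$, where $h=\kappa\max_gm_g$. Finally, set $\tau=2rK\kappa^2$.

On group $g$, $v_i$ equals $cm_g$ or $c(m_g+1)$. Also $km_g/\kappa^2\ge w_gk/c\to\infty$. This proves statement 1.

**Lower estimate.** Suppose that $y^\kappa\to y$ while $Q_\circ[y^\kappa]/\kappa^2$ stays bounded. The rotation terms of the ties force $y$ to have a constant value $y_g$ on each group. Keeping only the translation terms of the polygons gives
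$$
\liminf Q_\circ[y^\kappa]/\kappa^2\ge2r\,T[(y_g)]. \tag{9}
$$

**Upper estimate.** Given $(y_g)$, assign the value $y_g$ to each $A_{g,l}$, and choose $u$ optimally on each polygon separately. These values can be chosen linear in $(y_g)$ and independent of $\kappa$. For a tie $A\to B\to A'$ in group $g$, set
$$
u_B=u_A+y_g\cdot(p_B-p_A),\qquad
y_B=y_g+\big(u_{A'}-u_A-y_g\cdot(p_{A'}-p_A)\big)\frac{p_{A'}-p_B}{|p_{A'}-p_B|^2}.
$$
Both translation residuals of the tie vanish, and $y_B-y_g=O(1/h)$. After division by $\kappa^2$, the rotation terms total $O(1/\kappa+\max_gm_g/(\kappa h^2))$, which tends to zero. We have thus constructed fields, linear in $(y_g)$, that converge to its groupwise constant extension and attain (9) in the limit.

**Spectral convergence.** The extension of $(y_g)$ has squared norm $2r\sum|y_g|^2$, so the factor $2r$ cancels in Rayleigh quotients. By statement 1, both estimates also hold for $H$ and $T+W$.

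By the min–max principle, the upper estimate bounds the limit superior of each of the lowest $dK$ eigenvalues by its claimed limit. Now pass to a subsequence on which the corresponding orthonormal eigenvectors converge. Their limits are constant on groups. Applying the lower estimate on the span of the first $j$ of them gives the reverse inequality for the $j$th eigenvalue. This proves statement 2.

For $H$, the span of the first $d$ limits minimizes the trace of $T+W$ among $d$-dimensional subspaces. By the assumed gap, it is the bottom eigenspace. This proves statement 3. ∎

### C.4 The lower bounds

It suffices to find $(X,w,\mu)$ satisfying the hypotheses of Lemma 2 such that:

- $0\le w_g<\eta$;
- $\langle XX^{\mathsf T}\rangle$ is a multiple of $I$, and each block has distinct singular values;
- $\Pi(OX)$ has the required error for every $O\in\mathrm O(d)$.

Indeed, add a small positive constant to $w$ and $\mu$, and apply Lemmas 2 and 3. For large $\kappa$ we obtain $\max v_i/\lambda_{d+1}(Q_\circ)<\eta$, which bounds both $\omega$ and (3). By continuity of rounding, the limiting errors of these instances approach those of $\Pi(OX)$.

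Let $\mathcal P$ be the group of signed permutation matrices of determinant 1. Its elements sum to zero. For diagonal $S$, the average of $PSP^{\mathsf T}$ over $\mathcal P$ is $(\operatorname{tr}S/d)I$.

**Proof of (c).** Choose $1<\mu<\eta'<\eta$, and let $S=\operatorname{Diag}(1,\dots,d)$. For each $P\in\mathcal P$, take one block $PS$ with $w=0$, and $M$ blocks $\delta PS$ with $w=\eta'$. Choose $M$ so that $\langle w\rangle>\mu$.

Both $\langle X\rangle$ and $\langle wX\rangle$ vanish. The inequality in (7) becomes $1-\mu+M\delta^2(1+\eta'-\mu)<0$, which holds for small $\delta>0$.

The blocks of $\Pi(OX)$ are $OP$ if $\det O=1$, and $OP\operatorname{Diag}(-1,1,\dots,1)$ otherwise. In both cases they sum to zero, so the error is $\sqrt2$.

**Proof of (b).** Since $\frac12(1-\sqrt{1-\eta^2/4})>\eta^2/16$, we can choose $0<\eta'<\eta$ and $f$ with
$$
\eta^2/16<f<\tfrac12\big(1-\sqrt{1-\eta'^2/4}\big)<0.07 .
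$$
Put $\mu=\eta'/2$, $\alpha=\sqrt{1-\mu}$ and $\beta=\sqrt{1+\mu}$. We use blocks $PSP^{\mathsf T}$ of three types, with $P$ uniform over $\mathcal P$ within each type.

| Type | $w$ | $S$ | Proportion |
|---|---|---|---|
| 1 | $0$ | $I/\alpha$ | $\pi_1=(1-f)\alpha/(\alpha+\beta)$ |
| 2 | $\eta'$ | $I/\beta$ | $\pi_2=1-\pi_1-\pi_3$ |
| 3 | $\eta'$ | $I/\beta$ with its first two entries set to $0$ | $\pi_3=df/2$ |

Since $\pi_1<1/2$, all proportions are positive and $\langle w\rangle>\mu$. Using $\pi_2+\pi_3(d-2)/d=(1-f)\beta/(\alpha+\beta)$, we find
$$
\langle(w-\mu)X\rangle=0,\qquad\langle X\rangle=\frac{2(1-f)}{\alpha+\beta}I,\qquad\langle(1+w-\mu)XX^{\mathsf T}\rangle=(1-f)I .
$$
So (7) reduces to $f<1-(\alpha+\beta)^2/4$, which is the upper bound imposed on $f$.

Now perturb the data slightly. Make the proportions rational and the entries of types 1 and 2 distinct. Replace the two zeros of type 3 by $-\delta$ and $-2\delta$. Redefine $\mu$ by the scalar equation $\langle(w-\mu)\operatorname{tr}S\rangle=0$. All strict inequalities persist, including $8\pi_3/d>\eta^2/4$.

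If $\det O=1$, the rounded blocks are $OP\operatorname{sign}(S)P^{\mathsf T}$. Their mean is $(1-4\pi_3/d)O$, so the squared error is $8\pi_3/d>\eta^2/4$.

If $\det O=-1$, rounding also reverses the sign of the entry of least modulus. Each resulting sign matrix has trace $d-2$, so the mean is $\frac{d-2}{d}O$. The squared error is then at least $4/d>\eta^2/4$. ∎

## Appendix D Proof of Corollary 1

Replace each pose by $N$ coincident copies. For each unordered pair of copies of distinct poses $i$ and $j$, independently draw one of the $m$ arcs uniformly. If this arc joins $i$ and $j$, make one measurement between the two copies, in its direction. The resulting graph is simple.

Consider the quadratic form in $(y,u)$ before $u$ is eliminated, summed over measurements and multiplied by $m/N$. Its centered off-diagonal part $\Xi$ has independent blocks above the diagonal, with fourth moments $O(N^{-4})$. Hence $\mathbb E\operatorname{tr}\Xi^4=O(1/N)$. Each of the $O(N)$ diagonal blocks has fourth central moment $O(N^{-2})$. So the form differs from its mean by $o(1)$ in operator norm, in probability. Its $u$-block is a Laplacian whose mean has a spectral gap bounded away from zero. The convergence therefore survives the elimination of $u$.

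The mean form preserves the fields that are constant on the copies of each pose. It also preserves their orthogonal complement, on which only its diagonal blocks act. Up to $o(1)$, the noisy and noiseless data matrices are thus
$$
H\oplus D\quad\text{and}\quad\underline Q\oplus D',\qquad\text{with}\quad D_i=D_i'+(\deg^{\rm out}i)I,\quad D'_i\succeq(\kappa\deg i)I .
$$
In particular $D_i\succeq(k\deg i+v_i)I$.

On the convoy, $\lambda_3(H)<2k+c\le\lambda_1(D)$. On the instances of Lemma 3 with $\kappa$ large, $\lambda_{d+1}(H)<k\min_i\deg i$. In both cases the bottom eigenvectors converge in mean square to copies of those of $H$. Rounding is bounded, and it is continuous at the limiting blocks, so the limiting errors are unchanged.

For the instances of Lemma 3, the limiting perturbation has norm at most $\max_iv_i$, and the limiting spectral gap is at least $\lambda_{d+1}(Q_\circ)$. So the bound (3) persists.

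After subtracting the diagonal correction, the limit is $Q_\circ\oplus(D-V)$, where $D-V\succeq kI$. By (2), the MLE and the corrected estimate are consistent. For the rotation-only estimate, the lowest eigenvalue of $kL+b\operatorname{Diag}(\deg)$ is strictly below each diagonal entry $\kappa\deg i$. The argument of Proposition 1 therefore applies again. ∎
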